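\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\begin{document}

\title[Restrictions of polynomial ensembles]{Restrictions of polynomial ensembles: infinite matrices and converse theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a polynomial ensemble the joint density of $n$ real points is a Vandermonde determinant times a second determinant $\det[f_k(x_j)]$. Kuijlaars showed that this form passes from the eigenvalues of a unitarily invariant Hermitian matrix to those of its corners. We extend this restriction theorem to infinite invariant matrices, where it becomes an equivalence. The eigenvalue distributions of all finite corners are weak limits of polynomial ensembles if and only if three conditions hold: the reciprocals of the asymptotic eigenvalues are a limit of polynomial ensembles, the Gaussian parameter is not random, and the trace parameter is a compensated sum of the asymptotic eigenvalues. Every corner whose eigenvalues have a density is then a polynomial ensemble, and we give its functions. For finite matrices we show that, up to transposition, scaling and a scalar shift, restrictions to subspaces are the only non-random affine maps into matrices of size at least two that preserve polynomial ensembles.
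\end{abstract}

\maketitle

\section{Polynomial ensembles and their limits}

Following \cite{KS}, we call a probability density on $\R^n$ a polynomial ensemble of size $n$ if it can be written as
\begin{equation}\label{PE}
\frac1{Z_n}\,\Delta_n(x)\det\left[f_k(x_j)\right]_{j,k=1}^n,
\qquad \Delta_n(x)=\prod_{j<k}(x_k-x_j),
\end{equation}
with real functions $f_k$ that satisfy
\begin{equation}\label{moments}
\int_{-\infty}^\infty(1+|x|)^{n-1}|f_k(x)|\,dx<\infty .
\end{equation}
Orthogonal and multiple orthogonal polynomial ensembles are examples.

Three elementary operations preserve the class. We may apply an invertible affine map to the points. We may replace the points by their reciprocals, which changes $f_k(x)$ into $x^{-n-1}f_k(1/x)$. Finally, we may multiply the density by $\prod_je^{\phi(x_j)}$, with $\phi$ real and bounded, and normalize again.

We need two kinds of limits. A probability measure on $\R^n$ is a \emph{generalized polynomial ensemble} if it is a weak limit of polynomial ensembles of size $n$. This allows for atoms and for repeated points, such as the zero eigenvalues of a matrix of low rank. It gives nothing new among measures with a density, as we show in Proposition \ref{criterion}.

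A point process on $\R$ is a \emph{polynomial process} if it is a limit in distribution of polynomial ensembles of arbitrary sizes. Here configurations are locally finite multisets with the vague topology. The sine, Airy, Bessel and Pearcey processes are of this kind. Since convergence in distribution is metrizable, both classes are closed under limits.

A random Hermitian matrix is called \emph{invariant} if its law is unchanged by unitary conjugation. Eigenvalues are listed in uniformly random order, unless stated otherwise.

\section{Known results on restrictions}

\subsection{Finite matrices}

Our starting point is the restriction theorem of Kuijlaars.

\begin{theorem}\label{finite}
Let $X$ be an invariant $n\times n$ matrix with eigenvalue density \eqref{PE}. Then the eigenvalues of its upper left corner of size $n-1$ form a polynomial ensemble. Its functions span the space of all $y\mapsto\int_{-\infty}^yf(x)\,dx$, where $f$ is a linear combination of $f_1,\dots,f_n$ with integral zero.
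\end{theorem}

\begin{proof}
See \cite[Theorem 3.2]{Kui}, which builds on \cite{Bar}.
\end{proof}

By iterating and taking limits, we see that generalized polynomial ensembles are inherited by all corners as well.

The paper \cite{Kui} also treats singular values, semidefinite matrices, rank one modifications and Gaussian extensions. Later work found many more transformations. Addition of a GUE matrix is studied in \cite{CKW}. Sums and products with ensembles of derivative type, also called P\'olya ensembles, are the subject of \cite{FKK,Kie,KK,KR}. These results give sufficient conditions for the preservation of \eqref{PE}, and they start from a matrix of finite size.

\subsection{Infinite matrices}

Let $X=(X_{jk})_{j,k\ge1}$ be an infinite random Hermitian matrix, and let $X_n$ be its upper left $n\times n$ corner. We call $X$ invariant if every $X_n$ is invariant.

Such matrices are described by triples $(\alpha,\gamma_1,\gamma_2)$. Here $\alpha=\{\alpha_k\}$ is an at most countable multiset of non-zero real numbers with $\sum\alpha_k^2<\infty$, while $\gamma_1\in\R$ and $\gamma_2\ge0$. With a triple we associate the entire function
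\begin{equation}\label{Xi}
\Xi(z)=e^{-\gamma_1z-\gamma_2z^2/2}\prod_k(1-\alpha_kz)e^{\alpha_kz}
\end{equation}
and its zeros $\lambda_k=1/\alpha_k$. The zeros form a locally finite configuration $\lambda$ on $\R$.

\begin{theorem}\label{POV}
The formula
\begin{equation}\label{char}
\E\exp\Big(i\sum_{j=1}^ns_jX_{jj}\Big)=\E\prod_{j=1}^n\frac1{\Xi(is_j)},\qquad s\in\R^n,\ n\ge1,
\end{equation}
defines a bijection between laws of infinite invariant matrices and laws of random triples. The triple can be realized as a function of $X$, in such a way that almost surely, as $N\to\infty$,
\begin{equation}\label{asymptotic}
\frac{\Tr X_N}N\to\gamma_1,\qquad
\frac{\Tr X_N^2}{N^2}\to\gamma_2+\sum_k\alpha_k^2,\qquad
\Tr F\Big(\frac{X_N}N\Big)\to\sum_kF(\alpha_k)
\end{equation}
for all continuous $F$ that vanish near $0$.
\end{theorem}

\begin{proof}
The ergodic measures were classified by Pickrell \cite{Pic} and by Olshanski and Vershik \cite{OV}. For the decomposition of a general invariant measure and for \eqref{asymptotic}, see Borodin and Olshanski \cite[Sections 4 and 5]{BO}. We normalize $\gamma_2$ as in \cite{OV}.
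\end{proof}

Equivalently, $X$ has the law of
\begin{equation}\label{series}
\gamma_1I+\sqrt{\gamma_2}\,G+\sum_k\alpha_k(v_kv_k^*-I),
\end{equation}
where $G$ is an infinite GUE matrix with $\E|G_{jk}|^2=1$, the $v_k$ are columns of independent standard complex Gaussians, and $G$, the $v_k$ and the triple are independent. Because of \eqref{asymptotic}, the $\alpha_k$ are called the asymptotic eigenvalues of $X$.

Several infinite matrices are known to have polynomial ensembles in all corners. A non-random triple leads to P\'olya ensembles, see \cite{FKK,OV}. The Hua--Pickrell measures \cite{BO} and the inverse Wishart measures \cite{As1} have orthogonal polynomial ensembles in their corners, and their triples are random. For the Hua--Pickrell measures the law of $\alpha$ was found in \cite{BO}. Qiu \cite{Qiu} then proved that $\gamma_2=0$ and, for real values of the parameter, that $\gamma_1$ is a principal value of $\sum\alpha_k$. Analogous results are due to Assiotis \cite{As1} for inverse Wishart measures, and to Bufetov for the Pickrell measures on non-Hermitian matrices, see \cite{Buf} and its sequels. These proofs use estimates for the particular orthogonal polynomials involved. The random function \eqref{Xi} is studied as a limit of characteristic polynomials in \cite{As2}.

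\subsection{Overview of the new results}

Our main result is Theorem \ref{main}, which extends Theorem \ref{finite} to infinite matrices and adds a converse. The eigenvalues of all corners of $X$ are generalized polynomial ensembles if and only if $\lambda$ is a polynomial process, $\gamma_2$ is not random, and $\gamma_1$ is a compensated sum of the $\alpha_k$. Theorem \ref{functions} gives the functions of the corners. There is no such converse at finite size, as we show at the end of Section \ref{sec:infinite}.

Thus the fact that $\gamma_1$ and $\gamma_2$ are determined by $\alpha$, found in \cite{As1,Qiu} for special families, holds for every sequence of polynomial ensembles that is consistent under restriction. The theorem leaves two constants free, and we do not compute them in examples. As corollaries we parametrize all consistent sequences, describe the ensembles that are restrictions from arbitrarily large sizes, and treat singular values.

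The proof is prepared in Sections \ref{sec:fourier} and \ref{sec:linear}. We recognize generalized polynomial ensembles from their Fourier transforms, and we bound linear statistics uniformly over all polynomial ensembles.

In Section \ref{sec:affine} we return to finite matrices and prove a converse of a different kind. Theorem \ref{affine} says that restrictions are essentially the only non-random affine maps, with values in matrices of size at least two, that preserve polynomial ensembles.

\section{Fourier transforms}\label{sec:fourier}

Let $\mu$ be a symmetric probability measure on $\R^n$. Let $Y=U\diag(y)U^*$, where $y$ has law $\mu$ and $U$ is an independent Haar unitary matrix. By the Harish-Chandra/Itzykson--Zuber formula,
\begin{equation}\label{HCIZ}
D_\mu(s):=\Delta_n(s)\,\E\exp\Big(i\sum_js_jY_{jj}\Big)
=\kappa_n\,\E\,\frac{\det[e^{is_jy_k}]_{j,k=1}^n}{\Delta_n(y)}
\end{equation}
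with a constant $\kappa_n\neq0$. The quotient is extended by continuity to all $y$, and its modulus is at most $|\Delta_n(s)/\kappa_n|$. The function $D_\mu$ is continuous and not identically zero. For fixed $s$, it is affine and weakly continuous in $\mu$.

Kuijlaars and Rom\'an \cite{KR} observed that $D_\mu$ is a determinant for a polynomial ensemble. We need the reverse implication too, without regularity assumptions. We write $\hat g(s)=\int e^{isy}g(y)\,dy$.

\begin{proposition}\label{criterion}
The measure $\mu$ is a generalized polynomial ensemble if and only if
\begin{equation}\label{Ddet}
D_\mu(s)=c\,\det[u_k(s_j)]_{j,k=1}^n,\qquad s\in(\R\setminus\{0\})^n,
\end{equation}
for a constant $c$ and complex valued functions $u_k$. In that case the $u_k$ extend continuously to $\R$, we have $u_k=\hat g_k$ for tempered distributions $g_k$, and
\begin{equation}\label{test}
\E\,\frac{\det[\phi_j(y_k)]_{j,k=1}^n}{\Delta_n(y)}=\frac c{\kappa_n}\det\big[\langle g_k,\phi_j\rangle\big]_{j,k=1}^n,
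\qquad \phi_j\in C_c^\infty(\R).
\end{equation}
If in addition $\mu$ has a density, then $\mu$ is a polynomial ensemble, the $g_k$ are functions satisfying \eqref{moments}, and the density is proportional to $\Delta_n(y)\det[g_k(y_j)]$.
\end{proposition}

\begin{proof}
Choose $t$ with non-zero coordinates such that $D_\mu(t)\ne0$. For $r\in\R$, let $d_k(r)$ be the value of $D_\mu$ at the point obtained from $t$ by changing $t_k$ into $r$. Then $d_k(t_j)=D_\mu(t)\delta_{jk}$. If \eqref{Ddet} holds, the $d_k$ are therefore a basis of the span of the $u_k$, and
\begin{equation}\label{cramer}
D_\mu(t)^{n-1}D_\mu(s)=\det[d_k(s_j)]_{j,k=1}^n.
\end{equation}
For a polynomial ensemble, \eqref{HCIZ} and the Andr\'eief identity give \eqref{Ddet} with $u_k=\hat f_k$. The identity \eqref{cramer} passes to weak limits, so \eqref{Ddet} holds for generalized polynomial ensembles.

Now assume \eqref{Ddet}. The $d_k$ are continuous and of polynomial growth, so the same holds for the $u_k$, and we obtain the distributions $g_k$. Write $\phi_j(y)=\int e^{isy}\check\phi_j(s)\,ds$. Integration of \eqref{HCIZ} against $\prod_j\check\phi_j(s_j)$ gives \eqref{test}.

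Suppose that $\mu$ has a density $p$. If the $\phi_j$ have disjoint supports, the left-hand side of \eqref{test} is
\begin{equation}\label{disjoint}
n!\int_{\R^n}\frac{p(y)}{\Delta_n(y)}\prod_j\phi_j(y_j)\,dy.
\end{equation}
Take a point $a$ with distinct coordinates in the support of $\mu$. Take $\phi_j\ge0$ with $\phi_j(a_j)>0$, supported in small disjoint closed intervals. Then \eqref{disjoint} is not zero. Let $\langle h_k,\phi\rangle$ be the value of \eqref{test} when $\phi_k$ is replaced by $\phi$. As before, the $h_k$ are a basis of the span of the $g_k$, and they are real. Outside the intervals, $h_k$ is the function
\[
h_k(y_k)=n!\int_{\R^{n-1}}\frac{p(y)}{\Delta_n(y)}\prod_{j\ne k}\phi_j(y_j)\,dy_j .
\]
If $y_k$ stays at a positive distance from the intervals, then $|\Delta_n(y)|$ is bounded below in this integral by a positive multiple of $(1+|y_k|)^{n-1}$. Hence, away from any neighborhood of $\{a_1,\dots,a_n\}$, the $g_k$ are functions that are integrable against $(1+|y|)^{n-1}$.

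Because $\mu$ has a density, there is a second choice of $a$ that shares no coordinate value with the first. So the $g_k$ satisfy \eqref{moments} on all of $\R$. Comparing \eqref{test} with \eqref{disjoint}, we find that $p$ is almost everywhere a constant multiple of $\Delta_n(y)\det[g_k(y_j)]$. Using the real basis $h_k$, we see that $\mu$ is a polynomial ensemble.

For general $\mu$ satisfying \eqref{Ddet}, add $\varepsilon$ times an independent GUE matrix to $Y$. This multiplies $D_\mu$ by $\prod_je^{-\varepsilon^2s_j^2/2}$, so the form \eqref{Ddet} is preserved. The new eigenvalues have a density, and so they are a polynomial ensemble. Their law tends to $\mu$ as $\varepsilon\to0$.
\end{proof}

For example, any non-random configuration is a generalized polynomial ensemble. By l'H\^opital's rule in \eqref{HCIZ}, a point $b$ of multiplicity $m$ contributes the functions
\begin{equation}\label{confluent}
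e^{ibs},\ se^{ibs},\ \dots,\ s^{m-1}e^{ibs},
\end{equation}
and the corresponding distributions are supported at $b$.

We also record a classical fact about Grassmannians, compare \cite{Chow}.

\begin{lemma}\label{adjacent}
Suppose that $\det[u_k(s_j)]$ and $\det[v_k(s_j)]$ are $n\times n$ determinants that are not identically zero, and that their sum is a non-zero determinant of the same kind. Then the span of the $u_k$ and the span of the $v_k$ have an intersection of dimension at least $n-1$.
\end{lemma}

\begin{proof}
In the exterior algebra the assumption reads $u+v=w_1\wedge\dots\wedge w_n\neq0$, where $u=u_1\wedge\dots\wedge u_n$ and $v=v_1\wedge\dots\wedge v_n$. Thus $w_k\wedge u=-w_k\wedge v$. If this is non-zero for some $k$, both spans lie in one space of dimension $n+1$. Otherwise both spans contain all the $w_k$, and they coincide.
\end{proof}

\section{Linear statistics}\label{sec:linear}

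The following identity is known from \cite{SF,BOS} for orthogonal polynomial ensembles. For polynomial ensembles it is due to Akemann, Strahov and W\"urfel \cite[Theorem 2.3]{ASW}. We include a proof to make clear that \eqref{moments} is enough.

\begin{lemma}\label{ratio}
Let $x_1,\dots,x_n$ be a polynomial ensemble and $P(z)=\prod_j(z-x_j)$. Then $Q(z,w)=P(z)/P(w)$ satisfies
\begin{equation}\label{ratioformula}
\E\det\left[\frac{Q(z_k,w_j)}{z_k-w_j}\right]_{j,k=1}^p=\det\left[\frac{\E\,Q(z_k,w_j)}{z_k-w_j}\right]_{j,k=1}^p
\end{equation}
for all $p\ge1$, $w_j\in\C\setminus\R$ and $z_k\in\C\setminus\{w_1,\dots,w_p\}$.
\end{lemma}

\begin{proof}
Let $M$ be the square matrix whose columns are the functions
\[
1,\ x,\ \dots,\ x^{n-1},\ (x-w_1)^{-1},\ \dots,\ (x-w_p)^{-1},
\]
evaluated at $x_1,\dots,x_n,z_1,\dots,z_p$. The error at $z$ in the Lagrange interpolation of $(x-w)^{-1}$ at $x_1,\dots,x_n$ is $Q(z,w)/(z-w)$. Taking a Schur complement, we find that $\det M$ is $\Delta_n(x)$ times the determinant on the left of \eqref{ratioformula}.

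Multiply $\det M$ by $Z_n^{-1}\det[f_k(x_j)]$ and integrate. The result is $n!Z_n^{-1}\det M'$, where $M'$ arises from $M$ by replacing the first $n$ rows with the integrals of the column functions against $f_1,\dots,f_n$. The upper left $n\times n$ block of $M'$ has determinant $Z_n/n!$. So the left-hand side of \eqref{ratioformula} is the determinant of the Schur complement of that block. Its entries are the values of one function at the pairs $(z_k,w_j)$, and the case $p=1$ identifies this function.
\end{proof}

For a configuration of points we write $S(\phi)$ for the sum of $\phi$ over the points, and $\bar S(\phi)=S(\phi)-\E S(\phi)$. Let $\mathcal C$ be the space of functions $\phi:\R\to\C$ that become smooth functions on the unit circle in the variable $\omega(x)=(x-i)/(x+i)$. In other words, $\phi(x)$ and $\phi(1/x)$ are both smooth on $\R$. Let $\|\phi\|$ be the $C^2$ norm on the circle, and put
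\[
\sigma(\phi)=\sup\big(\E|\bar S(\phi)|^2\big)^{1/2},
\]
where the supremum is over all polynomial ensembles of all sizes. Note that $\sigma$ satisfies the triangle inequality.

For the rest of the paper we fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. We write $\chi_R(x)=\chi(x/R)$.

\begin{lemma}\label{variance}
There is an absolute constant $C$ such that the following hold for $\phi\in\mathcal C$.
\begin{enumerate}
\item[(a)] $\sigma(\phi)\le C\|\phi\|$, and $\sigma(\phi(R\,\cdot))=\sigma(\phi)$ for every $R>0$.
\item[(b)] If $\phi$ is real, then $\E e^{\bar S(\phi)}\le e^{\sigma(\phi)^2/2}$ in every polynomial ensemble.
\item[(c)] If $\phi(\infty)=0$, then $\sigma((1-\chi_R)\phi)=O(1/R)$ as $R\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $Q_{kj}=Q(z_k,w_j)$, the case $p=2$ of \eqref{ratioformula} is
\[
\frac{\E[Q_{11}Q_{22}]-\E Q_{11}\,\E Q_{22}}{(z_1-w_1)(z_2-w_2)}
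=\frac{\E[Q_{12}Q_{21}]-\E Q_{12}\,\E Q_{21}}{(z_1-w_2)(z_2-w_1)} .
\]
Take $w_1=w$ and $w_2=\bar w$ with $\Imag w>0$, and let $z_k\to w_k$. Since $(Q_{kk}-1)/(z_k-w_k)$ tends boundedly to $P'(w_k)/P(w_k)$, we get
\begin{equation}\label{resolvent}
\Var\sum_j\frac1{w-x_j}=\frac{1-|\E\,Q(w,\bar w)|^2}{4(\Imag w)^2}\le\frac1{4(\Imag w)^2},
\end{equation}
where $\Var T=\E|T-\E T|^2$. For $\zeta=\omega(w)$ we have
\[
\frac1{\omega(x)-\zeta}=\frac{w+i}{2i}+\frac{(w+i)^2}{2i(x-w)},\qquad 1-|\zeta|^2=\frac{4\Imag w}{|w+i|^2}.
\]
So \eqref{resolvent} says that $\sum_{m\ge1}\zeta^{m-1}S(\omega^{-m})$ has variance at most $(1-|\zeta|^2)^{-2}$. Averaging over $|\zeta|=r$ gives
\[
\sum_{m\ge1}r^{2m-2}\Var S(\omega^{-m})\le(1-r^2)^{-2},\qquad 0\le r<1 .
\]
The choice $r^2=1-1/m$ shows that $\sigma(\omega^{\pm m})\le\sqrt e\,m$. If $\phi=\sum_m\phi_m\omega^m$ is the Fourier series of $\phi$, then $\sigma(\phi)\le\sqrt e\sum_m|m\phi_m|\le C\|\phi\|$ by Cauchy--Schwarz. The second claim holds because dilations preserve polynomial ensembles.

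(b) The second derivative of $t\mapsto\log\E e^{t\bar S(\phi)}$ is the variance of $S(\phi)$ in the polynomial ensemble with functions $e^{t\phi}f_k$. So it is at most $\sigma(\phi)^2$. The function and its first derivative vanish at $t=0$.

(c) By (a) it is enough to bound $\|(1-\chi)\phi(R\,\cdot)\|$. In the variable $t=1/x$ this function is $(1-\chi(1/t))\tilde\phi(t/R)$, where $\tilde\phi(t)=\phi(1/t)$. It is supported in $|t|\le1$. Since $\tilde\phi(0)=0$, its $C^2$ norm is $O(1/R)$.
\end{proof}

Covariance formulas like \eqref{resolvent} are familiar for orthogonal polynomial ensembles, see \cite{BE}, and so is the concentration of linear statistics, see \cite{BD}. What we use is that the bounds involve neither $n$ nor the $f_k$. They therefore survive in any limit.

\begin{lemma}\label{limit}
Let the polynomial ensembles $\xi_m$ converge in distribution to a point process $\lambda$, and write $S_m$ and $S_\lambda$ for their linear statistics.
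\begin{enumerate}
\item[(a)] For every bounded interval $J$ and $t>0$, we have $\sup_m\E e^{t\,\#(\xi_m\cap J)}<\infty$.
\item[(b)] Let $\phi\in\mathcal C$ with $\phi(\infty)=0$. Then $S_\lambda(\chi_R\phi)\in L^2$, and the limit
\[
\bar S_\lambda(\phi):=\lim_{R\to\infty}\big(S_\lambda(\chi_R\phi)-\E S_\lambda(\chi_R\phi)\big)
\]
exists in $L^2$.
\item[(c)] For any finite list of such functions $\phi_l$, we have the joint convergence in distribution $(\xi_m,(\bar S_m(\phi_l))_l)\to(\lambda,(\bar S_\lambda(\phi_l))_l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\phi\in C_c^\infty(\R)$ be real. The variables $S_m(\phi)$ converge in distribution and have bounded variances, so their means are bounded. By Lemma \ref{variance}(b), each exponential moment of $S_m(\phi)$ is then bounded in $m$. Taking $\phi\ge0$ with $\phi\ge1$ on $J$ gives (a). It also follows that means and variances converge. Hence $\|\bar S_\lambda(\phi)\|_{L^2}\le\sigma(\phi)$, and (c) holds, for all real or complex functions in $C_c^\infty(\R)$.

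For general $\phi$, Lemma \ref{variance}(c) now shows that $\bar S_\lambda(\chi_R\phi)$ is Cauchy in $L^2$. It also shows that $\bar S_m(\chi_R\phi)\to\bar S_m(\phi)$ in $L^2$, uniformly in $m$. This proves (b) and (c).
\end{proof}

\section{Restrictions of infinite matrices}\label{sec:infinite}

We can now state the main result. Recall that passing to reciprocals preserves polynomial ensembles. So condition (i) below is the analogue of the hypothesis of Theorem \ref{finite}.

\begin{theorem}\label{main}
Let $X$ be an infinite invariant Hermitian matrix with triple $(\alpha,\gamma_1,\gamma_2)$, and let $\lambda_k=1/\alpha_k$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $n$, the eigenvalues of $X_n$ are a generalized polynomial ensemble.
\item[(b)] The same holds for infinitely many $n$.
\item[(c)] The triple has these three properties:
\begin{enumerate}
\item[(i)] $\lambda$ is a polynomial process;
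\item[(ii)] $\gamma_2$ is almost surely constant;
\item[(iii)] there are non-random numbers $c_R$ such that
\begin{equation}\label{compensated}
\sum_k\alpha_k\,\chi_R(\lambda_k)-c_R\longrightarrow\gamma_1\quad\text{in probability as }R\to\infty .
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

For the step from (c) to (a) we carry Lemma \ref{ratio} over to the function $\Xi$. Identities of this type for certain determinantal processes with integrable projection kernels were obtained by Bufetov and Lazag \cite{BuLa}, by a different method.

\begin{lemma}\label{Xiratio}
Assume (c). For non-real $w$, each absolute moment of $\Xi(z)/\Xi(w)$ is bounded for $z$ in compact subsets of $\C$. Moreover, \eqref{ratioformula} holds with $Q(z,w)=\Xi(z)/\Xi(w)$.
\end{lemma}

\begin{proof}
Let the polynomial ensembles $\xi_m$ converge to $\lambda$. Fix an arbitrary $\rho>0$. For $|z|,|w|\le\rho/2$ with $w\notin\R$, put
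\[
b_z(x)=(1-\chi_\rho(x))\log\Big(1-\frac zx\Big),\qquad
a_{z,w}(x)=\frac{x-z}{x-w}\,e^{b_w(x)-b_z(x)},
\]
with the principal branch of the logarithm, and with $b_z=0$ on $[-\rho,\rho]$. Then $b_z\in\mathcal C$, $b_z(\infty)=0$, and $\|b_z\|$ is bounded in $z$. The function $a_{z,w}$ is continuous and equals $1$ for $|x|\ge2\rho$. For fixed $w$ it is bounded uniformly in $z$. Define
\[
Q_m(z,w)=e^{\bar S_m(b_z)-\bar S_m(b_w)}\prod_{x\in\xi_m}a_{z,w}(x),
\]
and define $Q_\lambda$ in the same way from $\lambda$ and $\bar S_\lambda$.

If $P_m$ is the monic polynomial with zeros $\xi_m$, then
\[
Q_m(z,w)=e^{\E S_m(b_w)-\E S_m(b_z)}\,\frac{P_m(z)}{P_m(w)} .
\]
The prefactor multiplies the rows and columns in \eqref{ratioformula} by non-random numbers. So $Q_m$ satisfies \eqref{ratioformula}.

The product of $a_{z,w}$ over a configuration is continuous in the vague topology. By Lemma \ref{limit}(c), the finite dimensional distributions of $Q_m$ therefore converge to those of $Q_\lambda$. By Lemma \ref{variance}(b), Lemma \ref{limit}(a) and Cauchy--Schwarz, each absolute moment of $Q_m(z,w)$ is bounded uniformly in $m$ and $z$. Hence $Q_\lambda$ obeys the same moment bounds, and it satisfies \eqref{ratioformula}.

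It remains to compare $Q_\lambda$ with $\Xi$. By \eqref{Xi},
\[
\frac{\Xi(z)}{\Xi(w)}=e^{H(z)-H(w)}\prod_ka_{z,w}(\lambda_k),
\]
where
\[
H(z)=-\gamma_1z-\frac{\gamma_2z^2}2+\sum_k\Big(b_z(\lambda_k)+\frac z{\lambda_k}\Big).
\]
The terms of the series are $O(\lambda_k^{-2})$, uniformly in $z$. We insert the factor $\chi_R(\lambda_k)$ in the series and use \eqref{compensated}. This gives
\[
H(z)=\lim_{R\to\infty}\big(S_\lambda(\chi_Rb_z)+c_Rz\big)-\frac{\gamma_2z^2}2\qquad\text{in probability.}
\]
In view of (ii) and Lemma \ref{limit}(b), the difference $H(z)-\bar S_\lambda(b_z)$ is a limit in probability of non-random numbers. So it equals a constant $h(z)$ almost surely. The families $H(z)$ and $\bar S_\lambda(b_z)$, $|z|\le\rho/2$, are both tight, so $h$ is bounded. For each $z$ and $w$ we conclude that
\[
\Xi(z)/\Xi(w)=e^{h(z)-h(w)}Q_\lambda(z,w)\quad\text{almost surely.}
\]
Both claims follow, since $\rho$ was arbitrary.
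\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (a) implies (b).

Assume (b), and let $N$ run through the sizes for which it holds. The eigenvalues $y_1,\dots,y_N$ of $X_N/N$ are a generalized polynomial ensemble. For $\phi\in C_c(\R)$, the function $y\mapsto\phi(1/y)$ is continuous and vanishes near $0$. Hence the reciprocals of the non-zero $y_j$ depend continuously on $y\in\R^N$ in the vague topology, and so they form a polynomial process. By \eqref{asymptotic} these processes converge to $\lambda$. This proves (i).

Next put $\eta(y)=1-\chi(1/y)$, with $\eta(0)=1$. Then $\eta\in C_c^\infty(\R)$. By the scale invariance in Lemma \ref{variance}(a), there is a constant $C'$, depending only on $\chi$, such that
\begin{equation}\label{small}
\Var\sum_{j=1}^Ny_j^{\,l}\,\eta(Ry_j)\le C'R^{-2l},\qquad l=1,2,\quad R>0 .
\end{equation}
The bound applies to generalized polynomial ensembles because the statistic is bounded and continuous on $\R^N$. The function $y^l\eta(Ry)-y^l$ vanishes near $0$. So by \eqref{asymptotic}, the sums in \eqref{small} converge almost surely, as $N\to\infty$, to
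\[
T_{1,R}=\gamma_1-\sum_k\alpha_k\chi_R(\lambda_k),\qquad
T_{2,R}=\gamma_2+\sum_k\alpha_k^2\big(1-\chi_R(\lambda_k)\big).
\]
Fatou's lemma, applied to the squared difference of two independent copies, shows that $T_{l,R}\in L^2$ and $\Var T_{l,R}\le C'R^{-2l}$. For $l=1$ this gives (iii), with $c_R=-\E T_{1,R}$. For $l=2$ we note that $T_{2,R}\to\gamma_2$ almost surely as $R\to\infty$. The same use of Fatou's lemma then gives (ii).

Finally assume (c). Let $\Xi_k$ be the Taylor polynomial of $\Xi$ at $0$ of order $k$. The coefficient of $z^{k-1}$ in $\Xi(z)/(z-w)$ is $-w^{-k}\Xi_{k-1}(w)$. By Cauchy's formula and the moment bounds of Lemma \ref{Xiratio}, the expectations
\begin{equation}\label{psi}
\psi_k(s)=\E\,\frac{\Xi_{k-1}(is)}{\Xi(is)},\qquad s\in\R\setminus\{0\},\ k\ge1,
\end{equation}
exist.

We apply Lemma \ref{Xiratio} with $p=n$ and $w_j=is_j\ne0$. For each $k$ we extract the coefficient of $z_k^{k-1}$ by integrating over a small circle. The moment bounds allow us to integrate under the expectation. After multiplying row $j$ by $-w_j^n$, we obtain
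\[
\E\det\left[\frac{w_j^{n-k}\,\Xi_{k-1}(w_j)}{\Xi(w_j)}\right]_{j,k=1}^n=\det\left[w_j^{n-k}\psi_k(s_j)\right]_{j,k=1}^n .
\]
Since $\Xi(0)=1$, the polynomial $w^{n-k}\Xi_{k-1}(w)$ is $w^{n-k}$ plus a linear combination of $w^{n-k+1},\dots,w^{n-1}$. Column operations therefore reduce the left-hand side to
\[
\det\big[w_j^{n-k}\big]_{j,k=1}^n\ \E\prod_{j=1}^n\frac1{\Xi(is_j)} .
\]
Let $\mu$ be the eigenvalue distribution of $X_n$. By \eqref{char} we have shown that
\begin{equation}\label{Dcorner}
D_\mu(s)=c\,\det\left[(is_j)^{n-k}\psi_k(s_j)\right]_{j,k=1}^n
\end{equation}
with $c\neq0$. Now (a) follows from Proposition \ref{criterion}.
\end{proof}

The proof also identifies the corners.

\begin{theorem}\label{functions}
Let $X$ satisfy the conditions of Theorem \ref{main}. If the eigenvalues of $X_n$ have a density, then they are a polynomial ensemble with the functions $g_1,\dots,g_n$ determined by
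\begin{equation}\label{gk}
\int_{-\infty}^\infty e^{isy}g_k(y)\,dy=(is)^{n-k}\,\E\,\frac{\Xi_{k-1}(is)}{\Xi(is)},\qquad s\ne0 .
\end{equation}
The density exists if $\gamma_2>0$, or if $\alpha$ has at least $n$ points almost surely.
\end{theorem}

\begin{proof}
The first statement follows from \eqref{Dcorner} and Proposition \ref{criterion}. The $g_k$ are real, since changing $s$ into $-s$ conjugates the right-hand side of \eqref{gk}.

For the second, condition on the triple and use \eqref{series}. Then $X_n$ has an independent summand $\sqrt{\gamma_2}\,G_n$ or $V\diag(\alpha_1,\dots,\alpha_n)V^*$, where $V$ is an $n\times n$ Ginibre matrix. This summand has a density. In the second case the reason is that the map from $V$ to the Hermitian matrices is a submersion at every invertible $V$.
\end{proof}

The size $n$ enters \eqref{gk} only through the factor $(is)^{n-k}$. Going from $n$ to $n-1$ removes $g_n$ and replaces the other functions by their primitives, up to sign, in agreement with Theorem \ref{finite}.

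A sequence of generalized polynomial ensembles, each the restriction of the next, is the same as the law of a matrix $X$ satisfying (a). We can now parametrize these sequences.

\begin{corollary}\label{classification}
The laws of infinite invariant matrices satisfying (a) are in bijection with the following data: the law of a polynomial process $\lambda$ that almost surely avoids $0$ and has $\sum\lambda_k^{-2}<\infty$, a number $c\in\R$, and a number $\gamma_2\ge0$. The triple is given by $\alpha_k=1/\lambda_k$, by $\gamma_2$, and by
\begin{equation}\label{gamma1}
\gamma_1=c+\sum_k\frac{\chi(\lambda_k)}{\lambda_k}+\bar S_\lambda(\phi),\qquad \phi(x)=\frac{1-\chi(x)}x .
\end{equation}
\end{corollary}

\begin{proof}
For $R\ge2$ the sum in \eqref{compensated} is $\sum_k\chi(\lambda_k)/\lambda_k+S_\lambda(\chi_R\phi)$. By Lemma \ref{limit}(b), condition (iii) is therefore equivalent to \eqref{gamma1} for some constant $c$. Now use Theorems \ref{POV} and \ref{main}.
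\end{proof}

The conditions on $\lambda$ hold whenever a polynomial process has a locally integrable one-point function that is $O(|x|^\theta)$ at infinity, with $\theta<1$. For example, the Airy and Pearcey processes each give an infinite matrix all of whose corners are polynomial ensembles in the strict sense \eqref{PE}.

The next corollary describes what can be reached by iterating Theorem \ref{finite} arbitrarily often.

\begin{corollary}
Let $\mu$ be a symmetric probability measure on $\R^n$. The following are equivalent.
\begin{enumerate}
\item[(1)] For every $N>n$ there is an invariant $N\times N$ matrix whose eigenvalues are a generalized polynomial ensemble, and whose $n\times n$ corner has eigenvalue distribution $\mu$.
\item[(2)] $\mu$ is the eigenvalue distribution of $X_n$ for some $X$ in Corollary \ref{classification}.
\end{enumerate}
\end{corollary}

\begin{proof}
If (2) holds we take the matrices $X_N$. Conversely, let $Y^{(N)}$ be as in (1). The law of $v^*Y^{(N)}v$ is the same for all unit vectors $v$ and all $N$. By polarization, the entries of $Y^{(N)}$ are tight. So a subsequence converges in distribution, for the product topology, to an infinite invariant matrix $X$. By Theorem \ref{finite}, the eigenvalues of each corner of $X$ are a limit of generalized polynomial ensembles. Thus $X$ satisfies (a).
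\end{proof}

There is a version for singular values, which extends \cite[Corollary 3.3]{Kui}. By \cite{Pic}, an infinite complex matrix that is invariant under left and right unitary multiplication has the law of
\begin{equation}\label{biinvariant}
Z=\sqrt\gamma\,W+\sum_k\sqrt{\alpha_k}\,w_kv_k^* .
\end{equation}
Here the matrix $W$ and the columns $v_k$, $w_k$ have independent standard complex Gaussian entries. The parameters $\gamma\ge0$ and $\alpha_k>0$ are random, independent of these entries, and $\sum\alpha_k<\infty$.

\begin{corollary}
The squared singular values of all $m\times n$ corners of \eqref{biinvariant}, $m\ge n$, are generalized polynomial ensembles if and only if $\{1/\alpha_k\}$ is a polynomial process and $\gamma$ is almost surely constant.
\end{corollary}

\begin{proof}
The matrix $X=\gamma I+\sum\alpha_kv_kv_k^*$ has the triple $(\alpha,\gamma+\sum\alpha_k,0)$. For this triple, (c) is exactly the stated condition. Given the parameters and the $v_k$, the rows of $Z$ are independent Gaussian vectors. So the corner $Z_{m,n}$ has the law of $W_{m,n}X_n^{1/2}$. In particular $Z_{m,n}^*Z_{m,n}/m\to X_n$ in distribution as $m\to\infty$, and necessity follows from Theorem \ref{main}.

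Conversely, suppose that $X$ satisfies (a). Add $\varepsilon VV^*$ to $X_n$, where $V$ is an independent $n\times n$ Ginibre matrix. This multiplies \eqref{Dcorner} by $\prod_j(1-i\varepsilon s_j)^{-n}$. By Proposition \ref{criterion} the new eigenvalues are a polynomial ensemble, and they are positive. By \cite{KS}, see also \cite[Theorem 2.1]{Kui}, multiplication by an independent $m\times n$ Ginibre matrix preserves polynomial ensembles of squared singular values. We apply this to $(X_n+\varepsilon VV^*)^{1/2}$ and let $\varepsilon\to0$.
\end{proof}

We end this section by showing that the converse in Theorem \ref{main} needs infinitely many corners. Let $N\ge2$ and $f_k(x)=x^{k-1}e^{-x^2/2}$. Let $h_1,\dots,h_N\in C_c^\infty(\R)$ be real and linearly independent, with integral zero. The function $\det[h_k(x_j)]/\Delta_N(x)$ is bounded and has compact support. So for small $\varepsilon>0$,
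\begin{equation}\label{perturbed}
\frac1{Z_N}\,\Delta_N(x)\big(\det[f_k(x_j)]+\varepsilon\det[h_k(x_j)]\big)
\end{equation}
is a probability density, with $Z_N$ independent of $\varepsilon$. Its transform \eqref{HCIZ} is a multiple of
\begin{equation}\label{twodets}
\det[\hat f_k(s_j)]+\varepsilon\det[\hat h_k(s_j)].
\end{equation}
By Lemma \ref{adjacent} this is not a determinant, so \eqref{perturbed} is not a generalized polynomial ensemble. But the second term vanishes at $s_N=0$. Hence the invariant matrix with eigenvalue density \eqref{perturbed} has a GUE corner of size $N-1$, and Theorem \ref{finite} cannot be reversed.

Now let $\alpha$ have the density \eqref{perturbed}, and take $\gamma_1=\sum\alpha_k$ and $\gamma_2=0$. By \eqref{char} and Cauchy's determinant formula, the transform for $X_N$ is again a multiple of \eqref{twodets}, with $\hat f(s)$ replaced by the injective transform $\int f(x)(1-isx)^{-1}dx$. The same argument shows that $X_1,\dots,X_{N-1}$ give generalized polynomial ensembles, while $X_N$ does not.

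\section{Affine transformations}\label{sec:affine}

Restriction is a linear map between spaces of Hermitian matrices. One may ask whether Theorem \ref{finite} extends to other affine maps, such as partial traces or entrywise products with a fixed matrix. For a target of size one the question is empty, since every density on $\R$ has the form \eqref{PE}. For larger targets the answer is as follows.

\begin{theorem}\label{affine}
Let $N\ge1$ and $n\ge2$, and let $\Phi$ be a non-random real affine map from the $N\times N$ to the $n\times n$ Hermitian matrices. The following are equivalent.
\begin{enumerate}
\item[(1)] Whenever $X$ is invariant and its eigenvalues are a polynomial ensemble, the eigenvalues of $\Phi(X)$ are a polynomial ensemble.
\item[(2)] We have $n\le N$, and
\[
\Phi(X)=aV^*XV+bI\qquad\text{or}\qquad\Phi(X)=aV^*X^tV+bI
\]
for real numbers $a\ne0$ and $b$, and an $N\times n$ matrix $V$ with $V^*V=I$.
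\end{enumerate}
\end{theorem}

Call an affine map \emph{admissible} if it satisfies (1) with generalized polynomial ensembles in both places. We first prove a property of such maps.

\begin{lemma}\label{onepoint}
Let $\Psi$ be admissible, and let $\Sigma$ be the spectrum of $\Psi(0)$. For every unit vector $v\in\C^N$, at most one eigenvalue of $\Psi(vv^*)$, counted with multiplicity, lies outside $\Sigma$.
\end{lemma}

\begin{proof}
Let $v$ be uniformly distributed on the unit sphere. Consider three invariant matrices: $0$, $vv^*$, and their mixture with equal weights. By \eqref{confluent}, the transforms \eqref{HCIZ} of the first two are determinants that share the functions $1,s,\dots,s^{N-2}$. So their average is a determinant too, and all three matrices give generalized polynomial ensembles.

The same then holds for their images under $\Psi$, and the transform of the third image is the average of the other two. Let $y$ be the eigenvalues of $\Psi(vv^*)$. By Lemma \ref{adjacent} and \eqref{confluent}, we can choose the distributions in \eqref{test} so that $g_1,\dots,g_{n-1}$ are supported on $\Sigma$. Hence \eqref{test} vanishes if the supports of $\phi_1$ and $\phi_2$ do not meet $\Sigma$.

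Take non-negative $\eta_1,\dots,\eta_n\in C_c^\infty(\R)$, with $\eta_1$ and $\eta_2$ supported outside $\Sigma$. For a permutation $\tau$, use \eqref{test} with $\phi_j(y)=y^{\tau(j)-1}\eta_j(y)$. Multiply by the sign of $\tau$ and sum over $\tau$. The Vandermonde determinant cancels, and we find
\[
\E\sum_{\pi\in S_n}\prod_{j=1}^n\eta_j(y_{\pi(j)})=0 .
\]
So almost surely at most one $y_j$ lies outside $\Sigma$. The set of $v$ where this fails is open, and therefore empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{affine}]
If $X$ is invariant, then $X^t$ has the law of $X$, and $V^*XV$ has the law of the corner $X_n$. So (2) implies (1) by Theorem \ref{finite}.

Assume (1), and write $\Phi(X)=A+L(X)$ with $L$ linear. By continuity $\Phi$ is admissible. So are the maps $X\mapsto\Phi(tI+\varepsilon X)$ for $t\in\R$ and $\varepsilon>0$, and so is $L(X)=\lim_{t\to\infty}\Phi(tX)/t$. The range of $L$ has dimension at least two. Otherwise the ordered eigenvalues of $\Phi(X)$ would lie on a Lipschitz curve in $\R^n$, and they could not have a density.

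By Lemma \ref{onepoint}, $L(vv^*)$ has rank at most one for all $v$. Linear maps with this property are well understood, see e.g.\ \cite{BL}, but we give the short argument. Extend $L$ complex linearly. The $2\times2$ minors of $L(vw^t)$ are polynomials in $(v,w)$ that vanish for $w=\bar v$, so they vanish identically. Let $p$ be a non-zero column of $L(vw^t)$, divided by the greatest common divisor of its entries. By unique factorization, every column is a polynomial multiple of $p$. Thus $L(vw^t)=pq^t$ with polynomial vectors $p$ and $q$.

Each product $p_jq_k$ is bilinear in $(v,w)$. So the non-zero $p_j$ are bihomogeneous of one common bidegree, and the non-zero $q_k$ have the complementary bidegree. If $p$ or $q$ were constant, then the Hermitian matrices $L(X)$ would all be multiples of one matrix, which we have excluded. Hence $L(X)=BXC$ or $L(X)=BX^tC$, with non-zero matrices $B$ and $C$. Composing $\Phi$ with transposition if necessary, we may assume the first form. Since $L$ preserves Hermitian matrices, $BXC=C^*XB^*$ for all $X$. This means $B\otimes C=C^*\otimes B^*$, and so $C=aB^*$ with $a$ real and non-zero.

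Now put $A_t=A+taBB^*$ and apply Lemma \ref{onepoint} to $X\mapsto\Phi(tI+\varepsilon X)$. For every unit vector $v$ and every $\varepsilon>0$, the matrix
\[
A_t+\varepsilon a\,(Bv)(Bv)^*
\]
has at most one eigenvalue outside the spectrum of $A_t$. If $\Pi$ is the projection onto an eigenspace of $A_t$ with eigenvalue $\theta$, then this matrix has an eigenvalue $\theta+\varepsilon a|\Pi Bv|^2+O(\varepsilon^2)$. Taking $\varepsilon$ small, we see that $Bv$ has a non-zero component in at most one eigenspace. So every non-zero vector in the range $E$ of $B$ is an eigenvector of $A_t$, and $A_t$ acts as a scalar on $E$.

Using $t=0$ and $t=1$, we find that $A$ and $BB^*$ both act as scalars on $E$. Then $E^\perp$ is invariant under $\Phi(X)$, which agrees there with $A$. A polynomial ensemble has no non-random point, so $E=\C^n$. Hence $n\le N$, $A=bI$ and $BB^*=\beta I$ with $\beta>0$. We obtain (2) with $V=B^*/\sqrt\beta$ and with $a\beta$ in place of $a$.
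\end{proof}

\end{document}
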